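# The Exact Communication Cost of U-statistics-based Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are split over $K$ machines, most pairs in a pairwise empirical risk straddle two machines. Standard distributed estimators discard these pairs. This leaves a second-order gap to the global U-estimator, and it multiplies the variance by $K$ when the gradient kernel is degenerate. We determine exactly how much of the gap a given amount of communication can close, for smooth pairwise losses and protocols with any number of adaptive rounds. We obtain three limiting curves, including their constants: for a known distribution, for asymptotically unbiased estimators, and in the local minimax sense. Each is the value of an operator scaling problem, and each is attained by one broadcast followed by one aggregation. For Gaussian features the first curve is exact at every sample size. For kernels of finite rank, each further binary digit of accuracy costs $r/2$ bits per machine, where $r$ is the non-commutative rank of the kernel.

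## 1. Introduction

Large data sets are usually stored on many machines, and moving data between them is expensive. For a loss that depends on one observation at a time, local gradients add up to the global gradient. Many losses in ranking and survival analysis depend on two observations. The empirical risk is then a U-statistic, and no machine can evaluate the terms whose arguments are stored in different places.

Chen et al. (2023) proposed to minimize such risks using only the pairs that lie on the same machine. Their estimators agree to first order with the global U-estimator when the gradient kernel is non-degenerate. In the degenerate case their variance is $K$ times larger (their Remark 10). They also observed that the complete U-statistic appears out of reach even after many rounds of communication. This raises a basic question: how closely can the global U-estimator be reproduced at a given communication cost, and what does interaction contribute?

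We answer this question with exact constants. Let $\psi$ be the $\mathbb R^p$-valued kernel in the second-order expansion of the global estimator, and let $\psi_{ij}$ be its coefficients in an orthonormal basis of centered functions. Suppose that the machines reveal $b$ nats each before the usual final aggregation. The smallest mean squared distance to the global estimator, multiplied by the number of pairs, is asymptotically
$$\inf\sum_{i,j}\|\psi_{ij}\|^2\,w(\sigma_i,\sigma_j).$$
The infimum is over all bases and all $\sigma_i\in(0,1]$ with $\prod_i\sigma_i\ge e^{-2b}$. The weight $w$ is explicit, and depends on whether the distribution is known, the estimator must be unbiased, or the risk is the worst case over a neighborhood. In each setting a single broadcast is as good as unlimited interaction.

The main difficulty is the lower bound. In an interactive protocol, each machine may choose which directions of its data to describe after hearing the others. The posterior covariance matrices are therefore random and dependent, and they may exceed the prior covariance. The error is bilinear in these matrices, so Jensen's inequality does not apply to their ordinary averages. We average them with the matrix geometric mean instead. This turns any protocol into a single deterministic covariance matrix with no larger cost and no larger error.

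Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 constructs the estimators, and Section 5 states their optimality. Section 6 treats high accuracy, and Section 7 concludes. All proofs are in the Appendix.

## 2. A Review of Related Studies

Lin and Xi (2010) and Chen and Peng (2021) studied averages of local U-statistics. Vogel et al. (2019) reduced their excess variance by repartitioning the raw data. These papers analyze particular procedures. Lower bounds for interactive distributed estimation, such as those of Braverman et al. (2016), mostly concern means and determine orders of magnitude.

The closest work is that of Gopalan et al. (2025). They studied two parties who estimate the mean of a scalar kernel under a product of their distributions. They gave a debiasing protocol and spectral lower bounds that match up to logarithmic factors for several kernels. Our estimators use the same debiasing identity. Lower bounds for inner products through their fluctuation on product sets go back to Chakrabarti and Regev (2012) and Vidick (2012).

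Exact constants are known in some neighboring problems. Hadar et al. (2019) found them for interactive estimation of a small correlation, Oohama (1998) for the Gaussian CEO problem, and Ordentlich and Polyanskiy (2024) for non-interactive multiplication of Gaussian matrices. Ma and Ishwar (2013) characterized rates under unlimited interaction implicitly, as extremal elements of a class of functionals. To our knowledge, no exact trade-off was known for general pairwise statistics.

Operator capacity is due to Gurvits (2004), and Allen-Zhu et al. (2018) used its geodesic convexity to design algorithms. We use that convexity to prove a communication lower bound. For the non-commutative rank, see Fortin and Reutenauer (2004) and Ivanyos et al. (2018). Abelson (1980) bounded the number of real messages needed to compute a smooth scalar function by the ordinary rank of its mixed Hessian. Our unbiased and minimax bounds also draw on the classical methods of Bhattacharyya (1946) and of Hájek and Le Cam (van der Vaart, 1998).

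## 3. Preliminaries and Problem Formulation

Machine $k\le K$ holds $\mathcal D_k=(Z_{k,1},\dots,Z_{k,n})$, where $K\ge2$. The $N=nK$ observations are i.i.d. on a standard Borel space. Logarithms are natural unless a base is shown. The fraction of pairs that straddle two machines is $\kappa_n=(N-n)/(N-1)$, and we put $\kappa=1-1/K$.

Fix a distribution $P$, and let $\mathcal H$ be the space of mean-zero functions in $L^2(P)$. For bounded $u\in\mathcal H$ and large $N$, let $P_u$ have density $1+u/\sqrt N$ with respect to $P$. Expectations without a subscript are under $P$.

### 3.1 The Global U-estimator

Write $U_N(h)$ for the average of a symmetric kernel $h$ over all pairs of distinct observations. The global U-estimator $\widehat\theta_N$ minimizes $U_N(\ell(\theta;\cdot,\cdot))$ over $\Theta\subset\mathbb R^p$, and $\theta^*$ minimizes its expectation. The dimension $p$ is fixed. Under the conditions of Section 5,
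$$\widehat\theta_N=\tau_N+\varpi_N,\qquad \tau_N=a_N+U_N(\psi).\tag{1}$$
Here $a_N$ is a sum of functions of single observations, $\psi$ is a fixed symmetric square-integrable kernel with values in $\mathbb R^p$, and $\varpi_N$ is negligible.

### 3.2 Protocols and Their Cost

The machines have shared and private random seeds, and they post messages on a public board. The shared seed and the earlier messages determine who speaks next and when to stop. A message may depend on the board, the shared seed, and the speaker's own data and seed. The number of messages is almost surely finite and otherwise unrestricted. The *transcript* $\Pi$ consists of the shared seed and all messages.

The protocol ends with the aggregation step of divide-and-conquer methods, and outputs
$$T=\sum_{k=1}^K t_k(\mathcal D_k,\Pi)\in\mathbb R^p.$$
We call any quantity of this form *additive*. When the observations have law $Q$, the *rate* and the *risk* are
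$$\frac1K I_Q(\mathcal D_1,\dots,\mathcal D_K;\Pi)\qquad\text{and}\qquad R_N(T;Q)=\binom N2\mathbb E_Q\|T-\widehat\theta_N\|^2,$$
where $I_Q$ is mutual information. An average of local statistics has rate zero.

**Remark 1** *A binary protocol with expected length $L$ bits per machine has rate at most $L\log2$, and any function of its transcript is additive. All our lower bounds therefore hold in the ordinary bit model. Conversely, a message carrying $I$ bits of information can be simulated exactly, using shared randomness, with expected length at most $I+\log_2(I+1)+5$ (Li and El Gamal, 2018). The rate does not charge for the final sum. Corollary 9 gives a result in which every bit is charged.*

### 3.3 Examples

**Example 1 (U-means).** If $\ell=\|\theta-h\|^2$ and $\Theta=\mathbb R^p$, then $\widehat\theta_N=U_N(h)$. Thus (1) holds with $\psi=h$ and $a_N=\varpi_N=0$ for every square-integrable $h$.

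**Example 2 (Ranking).** The logistic ranking loss $\log[1+\exp\{-\operatorname{sign}(y-y')\theta^\top(x-x')\}]$ with bounded covariates meets the smoothness requirements of Condition 2 below.

## 4. Distributed Estimation at a Given Rate

A *design* is an orthonormal basis $(\varphi_i)$ of $\mathcal H$ together with numbers $\sigma_i\in(0,1]$. Let $\mathcal S(b)$ be the set of designs with $\frac12\sum_i\log(1/\sigma_i)\le b$. Given a design, put
$$\psi_{ij}=\mathbb E[\psi(Z,Z')\varphi_i(Z)\varphi_j(Z')],\qquad Y_{k,i}=\frac1{\sqrt n}\sum_{s=1}^n\varphi_i(Z_{k,s}).$$
Machine $k$ draws independent standard normal variables $\xi_{k,i}$ and broadcasts
$$\widehat Y_{k,i}=(1-\sigma_i)Y_{k,i}+\sqrt{\sigma_i(1-\sigma_i)}\,\xi_{k,i}.\tag{2}$$

For a symmetric square-summable array $A=(A_{ij})$ of vectors, let $U_N(A)$ be the U-statistic with kernel $\sum_{i,j}A_{ij}\varphi_i(z)\varphi_j(z')$. Define
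$$B_A(x)=\frac n{N(N-1)}\sum_{k\ne l}\sum_{i,j}A_{ij}x_{k,i}x_{l,j}.$$
The part of $U_N(A)$ that straddles machines is $B_A(Y)$. If $z=Y-x$ is known from the transcript, the identity
$$Y_{k,i}Y_{l,j}-x_{k,i}x_{l,j}=z_{k,i}Y_{l,j}+Y_{k,i}z_{l,j}-z_{k,i}z_{l,j}\tag{3}$$
shows that $U_N(A)-B_A(x)$ is additive. Each of the following estimators can therefore be computed by the final aggregation.

### 4.1 The Shrinkage and Unbiased Estimators

Let $e=Y-\widehat Y$ and $A_{ij}=\psi_{ij}/(1-\kappa_n\sigma_i\sigma_j)$. Define
$$T^{\rm sh}=\tau_N-B_\psi(e),\qquad T^{\rm un}=\tau_N+U_N\big((A_{ij}-\psi_{ij})\big)-B_A(e).$$
The first shrinks the local means toward their values under $P$. The second removes the bias that this causes under other distributions.

### 4.2 The Distribution-free Estimator

Suppose that $\psi_{ij}=0$ whenever $\sigma_i=1$, and omit those indices. Let $\varepsilon_{k,i}=Y_{k,i}-\widehat Y_{k,i}/(1-\sigma_i)$ and
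$$T^{\rm df}=\tau_N-B_\psi(\varepsilon).$$
Since $\varepsilon_{k,i}=-\{\sigma_i/(1-\sigma_i)\}^{1/2}\xi_{k,i}$, the error $T^{\rm df}-\tau_N$ is independent of the data.

## 5. Theoretical Results

The theorems assume only the first of the following conditions. The second is sufficient for it.

**Condition 1** The expansion (1) holds, and $N^2\mathbb E_{P_u}\|\varpi_N\|^2\to0$ for every bounded $u\in\mathcal H$.

**Condition 2** The set $\Theta$ is compact and convex, with $\theta^*$ in its interior. The loss is symmetric in its data arguments and convex in $\theta$. Its derivatives in $\theta$ of orders one to four are continuous and uniformly bounded. The matrix $J=\mathbb E\nabla^2\ell(\theta^*;Z,Z')$ is positive definite.

**Proposition 2** *Condition 2 implies Condition 1, with*
$$\psi(z,z')=-J^{-1}\Big\{\nabla\ell(\theta^*;z,z')+G(z)\alpha(z')+G(z')\alpha(z)+\tfrac12J'[\alpha(z),\alpha(z')]\Big\},$$
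*where $\alpha(z)=-2J^{-1}\mathbb E\nabla\ell(\theta^*;z,Z')$, $G(z)=\mathbb E\nabla^2\ell(\theta^*;z,Z')-J$ and $J'=\mathbb E\nabla^3\ell(\theta^*;Z,Z')$.*

Define the three curves
$$D(b)=\inf_{\mathcal S(b)}\sum_{i,j}\|\psi_{ij}\|^2\sigma_i\sigma_j,\tag{4}$$
$$V_K(b)=\inf_{\mathcal S(b)}\sum_{i,j}\|\psi_{ij}\|^2\frac{\kappa\sigma_i\sigma_j}{1-\kappa\sigma_i\sigma_j},\tag{5}$$
$$M(b)=\inf_{\mathcal S(b)}\sum_{i,j}\|\psi_{ij}\|^2\frac{\sigma_i\sigma_j}{(1-\sigma_i)(1-\sigma_j)}.\tag{6}$$
Terms with $\psi_{ij}=0$ are zero, and $M(b)$ may be infinite.

**Proposition 3** *Fix $n$, $K$ and a design in $\mathcal S(b)$. Let $dQ/dP\le c$.*

1. *The broadcast (2) has rate at most $b$ under $P$, and at most $cb$ under $Q$.*
2. *$\binom N2\mathbb E\|T^{\rm sh}-\tau_N\|^2$ equals $\kappa_n$ times the sum in (4).*
3. *$\mathbb E_Q(T^{\rm un}-\tau_N)=0$, and $\binom N2\mathbb E\|T^{\rm un}-\tau_N\|^2$ equals the sum in (5) with $\kappa_n$ in place of $\kappa$.*
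4. *If the sum in (6) is finite, then $\binom N2\mathbb E_Q\|T^{\rm df}-\tau_N\|^2$ equals $\kappa_n$ times that sum.*

The next three theorems show that no interactive protocol does better. In each of them the protocol may depend on $P$.

**Theorem 4** *Assume Condition 1. Let $n\to\infty$, with $K\ge2$ varying arbitrarily. For every $b\ge0$,*
$$\inf R_N(T;P)=\kappa D(b)+o(1),$$
*where the infimum is over all protocols of rate at most $b$ under $P$.*

*Suppose that $\varpi_N=0$ and that, up to additive terms, $\psi$ is bilinear in finitely many jointly Gaussian features. Then the infimum equals $\kappa_nD(b)$ for every $n$ and $K$.*

The second statement gives the rate–distortion function of every symmetric bilinear map of Gaussian vectors, under unlimited interaction and a final aggregation.

U-statistics are traditionally compared with other unbiased estimators. Call a sequence of protocols *asymptotically unbiased* if $N\mathbb E_{P_u}(T-\widehat\theta_N)\to0$ for every bounded $u\in\mathcal H$.

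**Theorem 5** *Assume Condition 1, fix $K$, and let $n\to\infty$. Every asymptotically unbiased sequence of rate at most $b$ under $P$ satisfies*
$$\liminf R_N(T;P)\ge V_K(b).$$
*The estimators $T^{\rm un}$ come arbitrarily close to this bound.*

**Corollary 6** *Assume Condition 2 with $\alpha=0$, so that the gradient kernel is degenerate. Among the sequences in Theorem 5, the infimum of $\liminf\binom N2\mathbb E\|T-\theta^*\|^2$ is*
$$\inf_{\mathcal S(b)}\sum_{i,j}\frac{\|\psi_{ij}\|^2}{1-(1-1/K)\sigma_i\sigma_j}.$$

At $b=0$ this is $K$ times the value for the global estimator. The factor found by Chen et al. (2023) is therefore optimal at rate zero. As $b\to\infty$, the expression decreases to the global value.

We now drop unbiasedness and require good performance throughout a neighborhood of $P$.

**Theorem 7** *Assume Condition 1, and let $n,K\to\infty$ at arbitrary relative speeds. Suppose that the rate under $P_u$ is at most $b+o(1)$ for every bounded $u\in\mathcal H$. Then*
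$$\sup_u\ \limsup R_N(T;P_u)\ge M(b).$$
*If $M(b)<\infty$, the estimators $T^{\rm df}$ come arbitrarily close to this bound.*

For U-means, the design of $T^{\rm df}$ needs only a rough guess of the distribution. By Proposition 3, if the true density with respect to the guess is at most $1+\delta$, the risk is unchanged and the rate is at most $(1+\delta)b$.

## 6. The Cost of High Accuracy

### 6.1 Kernels of Finite Rank

Suppose that, up to additive terms, the coordinates of $\psi$ are $\varphi(z)^\top H_a\varphi(z')$ for $a\le p$. Here $\varphi$ consists of $d$ orthonormal elements of $\mathcal H$, and the symmetric matrices $H_a$ are not all zero. Their *non-commutative rank* is
$$r=\min\{\operatorname{codim}E+\operatorname{codim}E':\ x^\top H_ay=0\ \text{ for all }x\in E,\ y\in E',\ a\le p\},$$
where $E$ and $E'$ range over subspaces of $\mathbb R^d$. For some $m$ there are real $m\times m$ matrices $L_a$ such that
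$$\operatorname{rank}\sum_aH_a\otimes L_a=mr.\tag{7}$$
Moreover, $r$ and minimizing subspaces can be computed in polynomial time for rational input (Fortin and Reutenauer, 2004; Ivanyos et al., 2018).

**Theorem 8**

1. *As $b\to\infty$, each of $D(b)$, $V_K(b)$ and $M(b)$ is of exact order $e^{-4b/r}$. If $r=d$, then $e^{4b/d}D(b)\to d\cdot\mathrm{cap}^{1/d}$, where*
$$\mathrm{cap}=\inf\Big\{\det\sum_aH_aSH_a:\ S\succ0,\ \det S=1\Big\}$$
*is the operator capacity.*
2. *Fix $n$ and $K$, and let $\varphi$ be bounded. A deterministic protocol with $\frac r2\log_2(1/\epsilon)+O(1)$ bits per machine, followed by aggregation, computes $U_N(\psi)$ to within $\epsilon$ on every data set.*
3. *Fix $n$ and $K$, and suppose that the local mean of $\varphi$ has finite differential entropy. Every protocol that computes $U_N(\psi)$ with root mean squared error at most $\epsilon$ has rate at least $\frac r2\log(1/\epsilon)-O(1)$.*

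The next two examples show that $r$ can differ both from the number of features and from the ordinary rank.

**Example 3 (Ordinary M-estimation).** If $\ell=f(\theta;z)+f(\theta;z')$, the kernel of Proposition 2 has up to $p+p(p+1)/2$ features, coming from gradients and Hessians. Every non-additive term contains $\alpha$, so $r\le2p$. This agrees with the fact that gradients alone suffice in the method of Jordan et al. (2019).

**Example 4 (Cross products).** Let $z=(x,y)\in\mathbb R^3\times\mathbb R^3$ have mean zero and identity covariance, and let $\psi=x\times y'+x'\times y$. Every nonzero linear combination of the $H_a$ has rank 4. However, $\sum_aH_a^2=2I$, so $\sum_j\|\psi_{ij}\|^2=2$ in every orthonormal basis of the feature space. The arithmetic–geometric mean inequality gives $D(b)=12e^{-2b/3}$, and $r=6$.

### 6.2 Scalar Kernels

If $p=1$ and $(\psi_{ij})$ has eigenvalues $\lambda_j$, then (4) reduces to reverse water-filling:
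$$D(b)=\sum_j\min(\lambda_j^2,\omega^2),\qquad\text{where}\quad b=\frac12\sum_j\log_+(|\lambda_j|/\omega).\tag{8}$$
The bound behind Theorem 4 is non-asymptotic, so $b$ may grow until the cost of the final sum is negligible. We illustrate this with Gini's mean difference.

**Corollary 9** *Let $P$ be uniform on $[0,1]$ and $\psi(z,z')=|z-z'|$. Suppose that $b/\log N\to\infty$ and $b\le n^{1/9}$. Consider binary protocols of expected length at most $b/\log2$ bits per machine whose output is a function of the transcript. Their smallest mean squared distance to $U_N(\psi)$ is*
$$(1+o(1))\Big(1-\frac1K\Big)\frac{32}{3\pi^4N^2b^3}.$$

## 7. Conclusions

The value of the pairs that straddle machines is described exactly by an operator scaling problem. Once the local feature means have been broadcast with the right noise covariance, further interaction at the same total rate gains nothing asymptotically. At high accuracy the cost is governed by the non-commutative rank.

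The results have three limitations. The parameter dimension is fixed. The designs, and for a general loss the expansion (1), are tuned to $P$, and we have not analyzed data-driven tuning. Finally, the minimax curve is proved for $K\to\infty$, and its exact form for fixed $K$ remains open.

## Appendix A.

For an array $H=(H_1,\dots,H_p)$ of symmetric matrices or Hilbert–Schmidt operators, write
$$\|H\|^2=\sum_a\operatorname{tr}H_a^2,\qquad F_H(S,S')=\sum_a\operatorname{tr}(H_aSH_aS').$$
On positive operators, $F_H$ is symmetric and nondecreasing in each argument. A design defines an operator $\Sigma$ with eigenpairs $(\sigma_i,\varphi_i)$, and the sum in (4) is $F_\psi(\Sigma,\Sigma)$. For $d\times d$ matrices, put
$$D_H(b)=\min_{\Sigma\in\mathcal K_b}F_H(\Sigma,\Sigma),\qquad\mathcal K_b=\{0\prec\Sigma\preceq I_d:\det\Sigma\ge e^{-2b}\}.$$
This agrees with (4) for the corresponding finite-rank kernel. Indeed, compressing a design to the span of the features preserves $F_H$ and, by interlacing, does not decrease the determinant.

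### A.1 Proofs of the Propositions

**Proof of Proposition 2.** Orders of magnitude in this proof hold in every $L^q$, $q<\infty$. A bounded centered U-statistic is $O(N^{-1/2})$, and a bounded degenerate one is $O(N^{-1})$.

Outside an event whose probability decays faster than every power of $N$, the empirical Hessian exceeds $J/2$ on a fixed ball around $\theta^*$, and the empirical gradient at $\theta^*$ is small. By convexity, $\widehat\theta_N$ is then a stationary point in this ball, and $\delta=\widehat\theta_N-\theta^*$ is bounded by a multiple of that gradient. Since $\Theta$ is compact, $\delta=O(N^{-1/2})$. Taylor expansion at $\theta^*$ gives
$$0=U_N(\nabla\ell)+(J+2\bar G)\delta+\tfrac12J'[\delta,\delta]+O(N^{-3/2}),$$
where bars denote sample means. Hence $\delta=\bar\alpha+O(N^{-1})$. Substituting this back yields
$$\delta=-J^{-1}\{U_N(\nabla\ell)+2\bar G\bar\alpha+\tfrac12J'[\bar\alpha,\bar\alpha]\}+O(N^{-3/2}).$$
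The diagonal terms of the products of means go into $a_N$. The off-diagonal terms give the stated kernel, up to $O(N^{-2})$. The likelihood ratio of $P_u^N$ to $P^N$ has second moment at most $\exp(\mathbb Eu^2)$, so Cauchy–Schwarz transfers the remainder bound to $P_u$. ∎

**Proof of Proposition 3.** Under $Q$, each $Y_{k,i}$ has variance at most $c$, and $c\ge1$. The capacity bound for parallel Gaussian channels bounds the rate by
$$\frac12\sum_i\log\Big(1+c\,\frac{1-\sigma_i}{\sigma_i}\Big)\le cb.$$

Under $P$, the machines are independent and $\mathbb Ee_ke_k^\top=\mathbb EY_ke_k^\top=\operatorname{diag}(\sigma_i)$. Put $q_{ij}=\kappa_n\sigma_i\sigma_j$. For arrays $A$ and $A'$, we have $\binom N2\mathbb E\|U_N(A')\|^2=\sum_{i,j}\|A'_{ij}\|^2$ and
$$\binom N2\mathbb E[B_{A'}(e)^\top B_A(e)]=\binom N2\mathbb E[U_N(A')^\top B_A(e)]=\sum_{i,j}q_{ij}A_{ij}'^{\top}A_{ij}.$$
This proves part 2. For part 3, note that $A_{ij}-\psi_{ij}=q_{ij}A_{ij}$. The normalized error is therefore
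$$\sum_{i,j}\|A_{ij}\|^2(q_{ij}-q_{ij}^2)=\sum_{i,j}\|\psi_{ij}\|^2\frac{q_{ij}}{1-q_{ij}}.$$
If $\mu_i=\mathbb E_Q\varphi_i$, both correction terms in $T^{\rm un}$ have $Q$-mean $\sum_{i,j}q_{ij}A_{ij}\mu_i\mu_j$, so their means cancel. Part 4 is the same variance calculation with $\varepsilon$ in place of $e$.

The series arising from (3) converge in $L^2$ by these calculations. For part 4 we also use $\sigma_i\ge e^{-2b}$, which bounds $1/(1-\sigma_i)$ by a multiple of $\sigma_i/(1-\sigma_i)$. ∎

### A.2 Lemmas on Interactive Protocols

Two positive definite matrices can be written as $S_0=\sum_iv_iv_i^\top$ and $S_1=\sum_i\beta_iv_iv_i^\top$ for a basis $(v_i)$. Their weighted geometric mean is $S_0\#_tS_1=\sum_i\beta_i^tv_iv_i^\top$. We write $\#$ for $\#_{1/2}$. This mean is symmetric, commutes with inversion, and satisfies
$$(S_0+L)\#(S_1+L)\succeq S_0\#S_1+L\qquad(L\succeq0);\tag{9}$$
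see Bhatia (2007, Chapter 4).

**Lemma 10** *For $t\in[0,1]$, let $S_t=S_0\#_tS_1$ and $S'_t=S'_0\#_tS'_1$. Then $S_t\preceq(1-t)S_0+tS_1$, the function $\log\det S_t$ is affine in $t$, and for every $H$,*
$$F_H(S_t,S'_t)\le(1-t)F_H(S_0,S'_0)+tF_H(S_1,S'_1).$$

**Proof.** We have $F_H(S_t,S'_t)=\sum_{a,i,j}(v_i^\top H_av'_j)^2(\beta_i\beta'_j)^t$. Both inequalities follow from $x^t\le1-t+tx$. The determinant claim follows from the definition. ∎

**Lemma 11** *Let $(C,C')$ be random positive definite matrices with $\mathbb EC\preceq I$, $\mathbb EC'\preceq I$ and integrable log determinants. For every $H$ there is a deterministic $0\prec\Sigma\preceq I$ with*
$$\log\det\Sigma=\tfrac12\mathbb E(\log\det C+\log\det C'),\qquad F_H(\Sigma,\Sigma)\le\mathbb EF_H(C,C').$$

**Proof.** Take $2^m$ independent copies of the pair and merge them along a binary tree, applying $\#$ to each component. By Lemma 10, the two resulting matrices are bounded by the corresponding sample means. Their log determinants are the sample means of the log determinants, and their value of $F_H$ is at most the sample mean of $F_H$.

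By the strong law and compactness, there is a limit point $(S,S')$ with $S,S'\preceq I$, $\log\det S=\mathbb E\log\det C$, $\log\det S'=\mathbb E\log\det C'$ and $F_H(S,S')\le\mathbb EF_H(C,C')$. Take $\Sigma=S\#S'=S'\#S$ and apply Lemma 10 to the pairs $(S,S')$ and $(S',S)$. ∎

We use a standard property of protocols: the machines' data are conditionally independent given $\Pi$. This follows by induction, since each message updates only the speaker's factor in the posterior of the data and private seeds. In particular, the rate equals $K^{-1}\sum_kI(\mathcal D_k;\Pi)$.

**Lemma 12** *Let $H$ be a $d\times d$ array, and let $\tau-U_N(H)$ be additive. Let $w_n$ be the 2-Wasserstein distance between the law of $Y_1\in\mathbb R^d$ and $\mathcal N(0,I)$. Every protocol of rate at most $b$ under $P$ satisfies*
$$\binom N2\mathbb E\|T-\tau\|^2\ge\kappa_n\{D_H(b)-4w_n\|H\|^2\}.$$
*If $Y_1$ has finite relative entropy $\chi$ with respect to $\mathcal N(0,I)$, the left side is also at least $\kappa_nD_H(b+\chi)$.*

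**Proof.** Assume that the left side is finite. Let $m_k$ and $C_k$ be the conditional mean and covariance of $Y_k$ given $\Pi$. Then $\mathbb EC_k\preceq I$.

By (3), $\tau-T$ is an additive quantity plus $B_H((Y_k-m_k)_k)$. Given $\Pi$, the additive quantity is a square-integrable sum of independent terms, so each term is square-integrable. The variables $(Y_k-m_k)^\top H_a(Y_l-m_l)$, $k<l$, are orthogonal to these terms and to each other. Therefore
$$\binom N2\mathbb E\|T-\tau\|^2\ge\kappa_n\mathbb EF_H(C_k,C_l),\tag{10}$$
where $(k,l)$ is now a uniformly random ordered pair of distinct machines.

Let $Y_k^\delta=Y_k+\sqrt\delta\,\xi$, with $\xi$ an independent standard normal vector. By joint convexity of relative entropy, the relative entropy of $Y_k^\delta$ with respect to $\mathcal N(0,(1+\delta)I)$ is at most $\epsilon=w_n^2/(2\delta)$. Writing $\mathsf h$ for differential entropy, we have
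$$\mathsf h(Y_k^\delta)\ge\tfrac d2\log\{2\pi e(1+\delta)\}-\epsilon,\qquad \mathsf h(Y_k^\delta\mid\Pi)\le\tfrac12\mathbb E\log\det\{2\pi e(C_k+\delta I)\}.$$
Thus $\widetilde C_k=(C_k+\delta I)/(1+\delta)$ satisfies $-\frac12\mathbb E\log\det\widetilde C_k\le I(\mathcal D_k;\Pi)+\epsilon$. Lemma 11 gives
$$D_H(b+\epsilon)\le\mathbb EF_H(\widetilde C_k,\widetilde C_l)\le\mathbb EF_H(C_k,C_l)+2\delta\|H\|^2.$$

If $\epsilon>0$ and $\Sigma\in\mathcal K_{b+\epsilon}$, then $\Sigma^{b/(b+\epsilon)}$ lies in $\mathcal K_b$ and is at most $e^{2\epsilon}\Sigma$. Hence
$$D_H(b+\epsilon)\ge e^{-4\epsilon}D_H(b)\ge D_H(b)-4\epsilon\|H\|^2.$$
Take $\delta=w_n$, or let $\delta\downarrow0$ if $w_n=0$. For the last claim, use the entropy argument with $\delta=0$ and $\epsilon=\chi$. ∎

### A.3 Proofs of Theorems 4 and 5 and Corollary 6

Here and in Section A.4, fix an orthonormal basis of $\mathcal H$ consisting of bounded functions. Let $H$ be the leading $d\times d$ block of $(\psi_{ij})$, let $H^c$ be the rest, and put $\eta_d=\|H^c\|$. Then $\eta_d\to0$. Write $\tau_N^d=\tau_N-U_N(H^c)$. By Condition 1, $\varpi_N$ can be ignored throughout. All claims of attainment follow from Proposition 3.

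**Proof of Theorem 4.** For fixed $d$, the central limit theorem and equality of second moments give $w_n\to0$. Apply Lemma 12 to $\tau_N^d$. Replacing $\tau_N^d$ by $\tau_N$ changes the square root of the risk by at most $\eta_d$. Also $|\sqrt{D_H(b)}-\sqrt{D(b)}|\le\eta_d$. Let $n\to\infty$ and then $d\to\infty$. For Gaussian features, apply Lemma 12 directly with $w_n=0$. ∎

**Proof of Theorem 5.** We may pass to a subsequence on which the risk converges to a finite lower limit. Then $\Delta=N(T-\tau_N)$ is bounded in $L^2$.

The likelihood ratio of $P_{tu}^N$ is $L_t=\sum_mt^m\pi_m$, where $\pi_m$ is the $m$-th elementary symmetric polynomial in the variables $u(Z_{k,s})/\sqrt N$. These polynomials are orthogonal, with $\mathbb E\pi_m^2\le(\mathbb Eu^2)^m/m!$. Hence, uniformly in $N$,
$$\frac{L_t+L_{-t}-2}{2t^2}=\pi_2+O_{L^2}(t^2)\qquad(t\to0).$$
Unbiasedness gives $\mathbb E\Delta L_t\to0$ for every $t$, so $\mathbb E\Delta\pi_2\to0$. By polarization, for every finite symmetric array $A$,
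$$N^2\mathbb E[(T-\tau_N)^\top U_N(A)]\to0.\tag{11}$$
By approximation, (11) holds for every square-summable $A$.

Let $T^d$ be $T$ minus the average of the $K$ local U-statistics of $H^c$. This is again additive. The difference between that average and $U_N(H^c)$ is orthogonal to every $U_N(A)$, and its normalized second moment tends to $(K-1)\eta_d^2$. Thus (11) also holds for $T^d-\tau_N^d$.

Apply Lemma 12 to $T^d$ and the *perturbed* target $\tau_N^d+U_N(A)$, for a $d\times d$ array $A$. By (11),
$$\liminf\binom N2\mathbb E\|T^d-\tau_N^d\|^2\ge\sup_A\min_{\Sigma\in\mathcal K_b}\big\{\kappa F_{H+A}(\Sigma,\Sigma)-\|A\|^2\big\}.$$
The expression in braces is concave in $A$ and continuous on the compact set $\mathcal K_b$. By Lemma 10, any convex combination of its values at $\Sigma_0$ and $\Sigma_1$ is at least its value at $\Sigma_0\#_t\Sigma_1\in\mathcal K_b$, simultaneously for all $A$. Under these hypotheses the minimax theorem of Fan (1953, Theorem 2) allows us to exchange the supremum and the minimum.

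In the eigenbasis of $\Sigma$, the supremum separates over entries. With $q=\kappa\sigma_i\sigma_j$,
$$\sup_a\{q\|h+a\|^2-\|a\|^2\}=\frac{q\|h\|^2}{1-q}.$$
The lower bound is therefore at least the value of (5) for the truncated kernel. The square root of (5) is $\sqrt{K-1}$-Lipschitz in the array. Let $d\to\infty$. ∎

**Proof of Corollary 6.** Here $\tau_N=\theta^*+U_N(\psi)$ with $\psi$ degenerate. By (11), whenever the risk is bounded, the normalized mean squared error about $\theta^*$ is $\sum_{i,j}\|\psi_{ij}\|^2+R_N(T;P)+o(1)$. Apply Theorem 5. ∎

### A.4 Proof of Theorem 7

Let $R$ be the supremum in the theorem, and assume that it is finite. Fix $d$ and consider $u=v^\top\varphi$ with $v\in\mathbb R^d$. Under $P_u$, the statistic $U_N(H^c)$ has mean zero. By Hoeffding's variance formula, its normalized second moment is at most $\eta_d^2(1+2\|v\|^2)+o(1)$.

Let $X=K^{-1/2}\sum_kY_k$ and $q(x)=(x^\top H_ax)_{a\le p}$. Then $(N-1)(T-\tau_N^d)=T'-q(X)$ for an additive $T'$, and
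$$\limsup\tfrac12\mathbb E_{P_u}\|T'-q(X)\|^2\le\Big(\sqrt R+\eta_d\sqrt{1+2\|v\|^2}\Big)^2.\tag{12}$$
The features are bounded, so $X$ and the $Y_k$ have bounded fourth moments. In particular, $T'$ is bounded in $L^2(P)$.

*Step 1: additive estimators become affine.* Under $P$, put $m_k=\mathbb E[Y_k\mid\Pi]$ and $y_k=(Y_k-m_k)/\sqrt K$. Then $\sum_k\mathbb E\|y_k\|^4=O(1/K)$. Let $s$ be a scalar additive quantity bounded in $L^2$, with conditionally centered terms $s_k$. If $f$ and its first two derivatives are bounded, then
$$\operatorname{Cov}(s,f(X)\mid\Pi)-\operatorname{Cov}(s,X\mid\Pi)\,\mathbb E[\nabla f(X)\mid\Pi]\to0\quad\text{in }L^1.\tag{13}$$
To see this, note that $X-y_k$ is conditionally independent of $(s_k,y_k)$. Expand $f(X)$ around $X-y_k$, and then replace $\mathbb E[\nabla f(X-y_k)\mid\Pi]$ by $\mathbb E[\nabla f(X)\mid\Pi]$. The error for the $k$-th term is at most a constant times
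$$\mathbb E[s_k^2\mid\Pi]^{1/2}\,\mathbb E[\|y_k\|^4\mid\Pi]^{1/2}.$$
By Cauchy–Schwarz, the expected sum of these errors is $O(K^{-1/2})$.

Let $\zeta=(m,C,a,\Gamma)$ consist of $\mathbb E[X\mid\Pi]$, $\operatorname{Cov}(X\mid\Pi)$, $\mathbb E[T'\mid\Pi]$ and $\operatorname{Cov}(T',X\mid\Pi)$. By tightness, $(\zeta,X,T')$ converges in law along a subsequence. We keep the same letters for the limit, in which $X\sim\mathcal N(0,I)$. Multiply (13) by compactly supported continuous functions of $\zeta$ and pass to the limit. This gives
$$\mathbb E[(X-m)f(X)\mid\zeta]=C\,\mathbb E[\nabla f(X)\mid\zeta],\qquad\mathbb E[(T'-a)f(X)\mid\zeta]=\Gamma\,\mathbb E[\nabla f(X)\mid\zeta].$$
Take $f(x)=e^{it^\top x}$. The first identity shows that $X\mid\zeta\sim\mathcal N(m,C)$. Since $\mathbb Ee^{\rho\|X\|^2/2}<\infty$ for all $\rho<1$, we have $C\preceq I$ almost surely. Step 2 shows that $C$ is invertible, and the second identity then gives
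$$\mathbb E[T'\mid X,\zeta]=a+\Gamma C^{-1}(X-m).\tag{14}$$

The log likelihood ratio of $P_u^N$ is $v^\top X-\|v\|^2/2+o_P(1)$. Thus $P_u^N$ is contiguous to $P^N$. By Le Cam's third lemma, the limit law under $P_u$ has density $\Lambda_v=e^{v^\top X-\|v\|^2/2}$ with respect to the limit law under $P$.

*Step 2: the rate constrains $C$.* We claim that, in the limit,
$$-\tfrac12\mathbb E[\Lambda_v\log\det C]\le b\qquad\text{for every }v.\tag{15}$$
Before the limit, let $\mathcal G$ be the event $K^{-1}\sum_k\mathbb E[\|Y_k\|^2\mid\Pi]\le2d$. Under $P$, its probability tends to one, and $\sum_ky_ky_k^\top-C\to0$ in probability. By contiguity, both statements hold under $P_u$.

Bound $\mathsf h(Y_k^\delta\mid\Pi)$ under $P_u$ by the cross-entropy with $\mathcal N(m_k,C+\delta I)$ on $\mathcal G$, and with $\mathcal N(0,I)$ off $\mathcal G$. Average over $k$ and over the added noise. The quadratic term tends to $d/2$ in probability. It is uniformly integrable, being at most a multiple of $1+K^{-1}\sum_k\|Y_k\|^2$. The log determinant term is bounded.

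Since $n,K\to\infty$, the law of $Y_k$ under $P_u$ tends to $\mathcal N(0,I)$ in Wasserstein distance. As in Lemma 12, $\mathsf h(Y_k^\delta)\to\frac d2\log\{2\pi e(1+\delta)\}$. Hence
$$b\ge\tfrac d2\log(1+\delta)-\tfrac12\mathbb E[\Lambda_v\log\det(C+\delta I)].$$
Letting $\delta\downarrow0$ proves (15).

*Step 3: averaging over $v$.* Fix $j\le d$, and let $O_j$ project onto the first $j$ coordinates. Take $v\sim\mathcal N(0,jO_j)$ and put $L_j=\frac j{j+1}O_j$. The average of $\Lambda_v$ is proportional to $e^{X^\top L_jX/2}$. Let $\widetilde{\mathbb E}$ denote expectation under this mixture. Under it, (14) still holds, and $X\mid\zeta$ is Gaussian with covariance
$$S(C)=(C^{-1}-L_j)^{-1}\preceq(j+1)I.$$
For a Gaussian vector with covariance $S$, the squared $L^2$ distance from $q$ to the affine functions is $2F_H(S,S)$. By (12), (14), Fatou's lemma and Minkowski's inequality,
$$\widetilde{\mathbb E}F_H(S(C),S(C))\le\big(\sqrt R+\eta_d\sqrt{1+2j^2}\big)^2.\tag{16}$$
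By (15), we also have $-\frac12\widetilde{\mathbb E}\log\det C\le b$.

Inequality (9) gives $S(C_0\#C_1)\preceq S(C_0)\#S(C_1)$. By Lemma 10, the function $\beta\mapsto\min_{C\in\mathcal K_\beta}F_H(S(C),S(C))$ is midpoint convex. It is also nonincreasing, and hence convex. Jensen's inequality now provides a deterministic $C\in\mathcal K_b$ that satisfies the bound in (16).

*Step 4: removing the truncation.* For each $j$, take $d$ large and extend $W_j=C^{-1}-I$ by zero to $\mathcal H$. (If $\mathcal H$ is finite-dimensional, use the whole space and set $O_j=I$ for large $j$.) We obtain operators $W_j\succeq0$ with $\log\det(I+W_j)\le2b$ such that
$$S_j=(W_j+I-L_j)^{-1}\qquad\text{satisfies}\qquad F_\psi(S_j,S_j)\le R+1/j.$$
Along a subsequence, $W_j\to W$ in the weak operator topology. The determinant bound passes to every finite compression of $W$. Therefore $W\succeq0$ is trace class, with $\log\det(I+W)\le2b$. Also $I-L_j\to0$ strongly.

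Fix $\epsilon>0$. The operators $(S_j^{-1}+\epsilon I)^{-1}\preceq S_j$ are bounded. By the formula $\langle x,A^{-1}x\rangle=\sup_y\{2\langle x,y\rangle-\langle y,Ay\rangle\}$, each of their weak limit points is at least $(W+\epsilon I)^{-1}$. The map $S\mapsto F_\psi(S,S)$ is weakly continuous on bounded sets, since it is a uniform limit of polynomials in finitely many entries. In an eigenbasis of $W$, with eigenvalues $\nu_i$, it follows that
$$\sum_{i,i'}\frac{\|\psi_{ii'}\|^2}{(\nu_i+\epsilon)(\nu_{i'}+\epsilon)}\le R.$$
Let $\epsilon\downarrow0$ and set $\sigma_i=1/(1+\nu_i)$. This design lies in $\mathcal S(b)$, so $M(b)\le R$. ∎

### A.5 Proofs for Section 6

Let $s_1\ge s_2\ge\cdots$ denote singular values. For $0\prec\Sigma\preceq I$,
$$\prod_{i\le k}s_i(\Sigma^{1/2}A\Sigma^{1/2})\ge\det\Sigma\prod_{i\le k}s_i(A).\tag{17}$$
Indeed, the product on the left is the norm of the $k$-th exterior power, and the $k$-th exterior power of $\Sigma^{1/2}$ is bounded below by $(\det\Sigma)^{1/2}$.

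**Proof of Theorem 8.** Let $A$ be the matrix in (7), and let $\Sigma\in\mathcal K_b$. The squared Frobenius norm of $(\Sigma^{1/2}\otimes I)A(\Sigma^{1/2}\otimes I)$ is at most a constant times $F_H(\Sigma,\Sigma)$. By (17), the product of its $mr$ nonzero singular values is at least a constant times $(\det\Sigma)^m$. The arithmetic–geometric mean inequality gives
$$D(b)\ge c\,e^{-4b/r}$$
for some $c>0$. Together with the last claim of Lemma 12, this proves part 3.

Let $E$ and $E'$ attain $r$, and put $E_0=E\cap E'$ and $E_1=E+E'$. By symmetry, every $H_a$ vanishes on $E_0\times E_1$. Choose an orthonormal basis adapted to $E_0\subset E_1$. Give its vectors weight $\gamma_i=0$ in $E_0$, weight $1/2$ in $E_1\cap E_0^\perp$, and weight $1$ in $E_1^\perp$. Then
$$\sum_i\gamma_i=\frac r2,\qquad\text{and}\qquad\psi_{ij}\ne0\ \text{ implies }\ \gamma_i+\gamma_j\ge1.$$
Each machine rounds its $i$-th local mean to precision $\epsilon^{\gamma_i}$, and the machines apply (3). The error is $O(\epsilon)$, which proves part 2 after rescaling $\epsilon$.

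The design $\sigma_i/(1-\sigma_i)=\epsilon^{2\gamma_i}$ has rate $\frac r2\log(1/\epsilon)+O(1)$, and its sum in (6) is $O(\epsilon^2)$. Hence $M(b)=O(e^{-4b/r})$. Since $D\le M$ and $\kappa D\le V_K\le(K-1)D$, the orders in part 1 follow.

If $r=d$, homogeneity gives $e^{4b/d}D(b)\to\inf_{\det S=1}F_H(S,S)$. By Lemma 10, this equals the infimum of $F_H(S,S')$ over two matrices of determinant one. Minimizing over $S'$ gives $d(\det\sum_aH_aSH_a)^{1/d}$, which proves the capacity formula. ∎

**Proof of (8) and Corollary 9.** Let $p=1$, and order the nonzero eigenvalues by decreasing modulus. Given a design, put $\sigma'_j=s_j(\Sigma^{1/2}\psi\Sigma^{1/2})/|\lambda_j|\le1$. By (17), $\prod_j\sigma_j'\ge\det\Sigma$, and the sum in (4) equals $\sum_j\lambda_j^2\sigma_j'^2$. The eigenbasis is therefore optimal. Minimizing over the variables $\log\sigma'_j$ gives (8).

For Gini's kernel, $\varphi_j(z)=\sqrt2\cos(\pi jz)$ and $\lambda_j=-2/(\pi j)^2$. In (8), $(1+o(1))b$ eigenvalues exceed $\omega$ in modulus. This gives $D(b)\sim16/(3\pi^4b^3)$.

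For $n$ i.i.d. centered vectors in $\mathbb R^d$ of norm at most $\beta$, the normalized sum is within $5\sqrt d\,\beta(1+\log n)/\sqrt n$ of its Gaussian limit in 2-Wasserstein distance (Zhai, 2018). Take $d=\lceil b\log n\rceil$ and $\beta=\sqrt{2d}$. Then $w_n$ and $\eta_d^2$ are both $o(b^{-3})$. Lemma 12, with the truncation used for Theorem 4, gives the lower bound.

For the upper bound, use $T^{\rm sh}$ and the code in Remark 1. Each machine then posts its final term, rounded to a multiple of $N^{-3}$. These terms have polynomially bounded second moments, so the total overhead is $O(\log N)=o(b)$ expected bits per machine. The rounding error is at most $N^{-2}$, which is negligible. ∎
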